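# Quantized free energies of local solutions in variational Bayesian learning of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The asymptotic theory of variational Bayesian learning in non-identifiable models describes the global minimum of the variational free energy, whereas the algorithm only returns a fixed point. We analyze all fixed points, for every discrete Bayesian network with hidden nodes, every Dirichlet prior and every positive true distribution that the network can realize. The generalization error of a fixed point is either $O_p(1/n)$ or larger than a positive constant, where $n$ is the sample size. In the first case its normalized free energy is $\nu\log n+O_p(1)$, with $\nu$ in a fixed finite set, and $\nu$ is tied to the generalization and training errors by an asymptotic identity. We also prove that the upper values of $\nu$ trap the algorithm. In bipartite networks with one redundant state, a randomly initialized run never prunes that state and exceeds the known upper bound for the minimum free energy by a multiple of $\log n$, with a probability that does not vanish as $n\to\infty$.

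**Keywords** Bayesian networks · Variational Bayes algorithm · Local minima · Variational free energy · Generalization error

## 1 Introduction

Bayesian networks with hidden nodes are commonly trained and compared by variational Bayesian learning (Attias 1999; Beal and Ghahramani 2006). These models are non-identifiable, so the asymptotic theory of regular models does not apply to them. A separate theory has been built for Bayesian learning (Watanabe 2001) and then for its variational approximation (Watanabe and Watanabe 2006; Nakajima et al. 2019).

For bipartite networks, Watanabe, Shiga and Watanabe (2009) bounded the minimum of the normalized variational free energy by an explicit multiple of $\log n$ plus a constant. Their bound suggests that redundant hidden states are pruned when a hyperparameter is below a threshold. For mixture models, Wang and Yang (2024) proved matching upper and lower bounds and confirmed the pruning, and Pham, Le and Ho (2026) obtained limit laws for the estimator. Pati et al. (2018) bounded the risk up to a logarithmic factor, and Watanabe (2012) related generalization to the minimum free energy.

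These results concern the global minimum, or solutions assumed to be close to it in free energy. The algorithm offers no such guarantee. Its local convergence is known for mixtures of the correct order (Wang and Titterington 2006), and its stationarity equations have been solved for matrix factorization (Nakajima et al. 2013). Local minima and pruning were discussed through examples by MacKay (2001). We know of no general description of the fixed points in non-identifiable models with hidden variables.

Watanabe et al. (2009, Sect. 8.4) proposed to detect convergence to a local minimum by comparing the computed free energy with their bound. They also asked for the generalization error. This raises three questions. Does a local solution have a coefficient of $\log n$ at all? How well does it generalize? Does the algorithm reach the bound when the sample is large? We answer them as follows.

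1. **Gap.** No fixed point has an intermediate generalization error: it is either $O_p(1/n)$ or bounded away from zero.
2. **Levels.** Fixed points of the first kind have normalized free energy $\nu\log n+O_p(1)$, with only finitely many possible values of $\nu$. An identity links $\nu$ to the generalization error. It allows the generalization errors of different runs to be compared using the training data alone.
3. **Traps.** The algorithm can fail to reach the bound, from a fixed open set of initial values and with non-vanishing probability. This happens however small the hyperparameter of the hidden nodes is.

The first two results hold for arbitrary graphs and need no identifiability condition.

Sections 2–4 introduce the networks, Bayesian learning and the variational algorithm. The main theorems are stated in Sect. 5 and proved in Sect. 6. Section 7 determines all levels for the smallest network. A discussion and a conclusion follow in Sects. 8 and 9.

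## 2 Bayesian networks

Consider a finite directed acyclic graph whose nodes have finitely many states. Let $x$ be the joint state of the observation nodes, $z$ that of the hidden nodes, and $y=(x,z)$.

A *row* $\rho$ is a node together with a joint state of its parents. An *entry* $e\in\rho$ is the row together with a state of that node. A parameter $\omega\in\Omega$ assigns a probability vector $(\omega_e)_{e\in\rho}$ to each row. A configuration $y$ selects one entry for each node, and we write $e\in y$ for these entries. Then

$$p(y|\omega)=\prod_{e\in y}\omega_e,\qquad p(x|\omega)=\sum_z p(y|\omega),\qquad p(e|\omega)=\sum_{y\ni e}p(y|\omega).\tag{1}$$

Within a row, $p(e|\omega)$ is proportional to $\omega_e$. For any vector $t$ indexed by entries, put $t_\rho=\sum_{e\in\rho}t_e$. A vector $v$ is *tangent* if $v_\rho=0$ for every row.

Our examples are bipartite networks. There are $K$ independent hidden nodes with $T_1,\dots,T_K$ states, and each is a parent of all $N$ observation nodes. With binary observations,

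$$p(x|\omega)=\sum_z f(x|b_z)\prod_{k=1}^K a_{(k,z_k)},\qquad f(x|b)=\prod_{j=1}^N b_j^{x_j}(1-b_j)^{1-x_j}.\tag{2}$$

## 3 Bayesian learning

Let $X_1,\dots,X_n$ be independent samples from a positive distribution $p_0$, and let $q$ be their empirical distribution. The empirical entropy is $S(X^n)=-\sum_i\log p_0(X_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_0)$, and $\mathcal H$ for its subspace of mean-zero functions. The fluctuation

$$\zeta=\sqrt n\,(q/p_0-1)\in\mathcal H$$

converges in law to a standard Gaussian vector of $\mathcal H$. Each of its moments is bounded in $n$.

For a prior $\varphi$, the Bayesian free energy is $F(X^n)=-\log\int\prod_i p(X_i|\omega)\varphi(\omega)d\omega$. In singular learning theory, one constant $\lambda$ gives both the leading term $\lambda\log n$ of $F(X^n)-S(X^n)$ and the mean generalization error $\lambda/n$. Moreover, the generalization and cross-validation errors add up to $2\lambda/n+o_p(1/n)$ (Watanabe 2001, 2010). We use these facts only for comparison.

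## 4 Variational Bayesian learning for Bayesian networks

### 4.1 The algorithm

Let $r_\beta$ be the product, over all rows, of the Dirichlet distributions with parameters $(\beta_e)_{e\in\rho}$. The prior is $\varphi=r_\alpha$. Variational Bayesian learning approximates the posterior by a product of a distribution of the hidden variables and a distribution of the parameters. The optimal second factor is of the form $r_\beta$.

With $\Psi$ the digamma function, define for $e\in\rho$

$$\bar\omega_e=\beta_e/\beta_\rho,\qquad \tilde\omega_e=\exp\{\Psi(\beta_e)-\Psi(\beta_\rho)\}.$$

Let $\bar p$ and $\tilde p$ denote (1) evaluated at $\bar\omega$ and $\tilde\omega$. After the first factor is optimized, the variational free energy is $\overline F(\beta)=\mathrm{KL}(r_\beta\|\varphi)-\sum_i\log\tilde p(X_i)$. Its normalized form is

$$\Phi(\beta)=\overline F(\beta)-S(X^n)=\mathrm{KL}(r_\beta\|\varphi)+n\sum_x q(x)\log\frac{p_0(x)}{\tilde p(x)}.\tag{3}$$

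One iteration of the algorithm replaces $\beta$ by $\beta^+$, where

$$\beta_e^+=\alpha_e+n_e,\qquad n_e=n\sum_{y\ni e}q(x)\frac{\tilde p(y)}{\tilde p(x)}.\tag{4}$$

We call $n_e$ the expected count of $e$. A run *started from* $\omega^0$ uses $\omega^0$ in place of $\tilde\omega$ in its first iteration.

Since (4) minimizes over the two factors in turn (Beal 2003),

$$\Phi(\beta^+)\le\Phi(\beta)-\mathrm{KL}(r_\beta\|r_{\beta^+}).\tag{5}$$

The update maps into the compact box $\prod_e[\alpha_e,\alpha_e+n]$. Hence global minimizers exist and are fixed points, and every limit point of a run is a fixed point. Differentiating (3) gives $d\Phi=\sum_e(\beta_e-\beta_e^+)\,d\log\tilde\omega_e$, so every fixed point is a critical point of $\Phi$.

### 4.2 Errors of a variational posterior

The rows are independent under $r_\beta$, and a configuration uses each row at most once. The predictive distribution $\int p(x|\omega)r_\beta(\omega)d\omega$ is therefore $\bar p(x)$. Define

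$$G=\sum_x p_0(x)\log\frac{p_0(x)}{\bar p(x)},\qquad \hat G=\sum_x q(x)\log\frac{p_0(x)}{\bar p(x)},\qquad D=\sum_{i=1}^n\log\frac{\bar p(X_i)}{\tilde p(X_i)}.$$

Here $G$ is the generalization error and $\hat G$ is the training error. The quantity $D$ can be computed from the output of the algorithm.

## 5 Main results

Two conditions are in force throughout.

**(A1)** The true distribution is positive and realizable: $p_0(x)=p(x|\omega^*)>0$ for all $x$, for some $\omega^*\in\Omega$. The parameter $\omega^*$ may lie on the boundary and need not be unique.

**(A2)** The prior is $r_\alpha$, with arbitrary fixed $\alpha_e>0$.

**Theorem 1 (Gap)** *There are constants $c_0,c,C>0$ such that, for every $n$, every sample and every fixed point $\beta$:*

*(i) if $\|\bar p/p_0-1\|\le c_0$, then $nG\le C(1+\|\zeta\|^2)$;*

*(ii) otherwise, $G\ge c$ and $\Phi(\beta)\ge cn-C\|\zeta\|^2$.*

We fix such a $c_0$ and call the fixed points in case (i) *accurate*. By (5), once the free energy of a run is below $cn-C\|\zeta\|^2$, all its limit points are accurate.

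**Theorem 2 (Main result)** *There is a finite set $\Lambda=\{\nu_1<\dots<\nu_J\}$, depending only on the network, the prior and $p_0$, with the following property. Every accurate fixed point $\beta$ has a level $\nu(\beta)\in\Lambda$ such that, as $n\to\infty$,*

$$\overline F(\beta)-S(X^n)=\nu(\beta)\log n+O(1),\tag{6}$$

$$n(G+\hat G)+2D=2\nu(\beta)+o(1).\tag{7}$$

*For each $R$, the remainders are uniform over all samples with $\|\zeta\|\le R$ and all their accurate fixed points. For such samples and large $n$, the global minimizers are accurate and have level $\nu_1$.*

Since $\zeta=O_p(1)$, the remainders are $O_p(1)$ and $o_p(1)$ simultaneously for all accurate fixed points, including saddle points.

**Corollary 1 (Comparison of runs)** *Define the computable score*

$$W(\beta)=\frac{2\overline F(\beta)}{\log n}+\sum_{i=1}^n\{2\log\tilde p(X_i)-\log\bar p(X_i)\}.$$

*Then, uniformly over pairs of accurate fixed points,*

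$$n\{G(\beta)-G(\beta')\}=W(\beta)-W(\beta')+o_p(1).$$

**Corollary 2 (Learning curves)** *Among the accurate fixed points, select the one with the largest $G$, the one with the smallest $G$, or the one with the smallest free energy. Break ties lexicographically, and put $G=0$ if there is no accurate fixed point. In each case $nG$ converges in law, and $E[G]=\gamma/n+o(1/n)$ for a finite constant $\gamma$.*

The next theorem shows that the upper levels affect the algorithm. It concerns the network (2) with $N\ge2$, hyperparameter $\phi_0$ for the entries of the hidden nodes, and hyperparameter $\xi_0$ for those of the observation nodes. For $A\subset\{1,\dots,N\}$ write $\partial_A=\prod_{j\in A}\partial/\partial b_j$.

**(A3)** The true network has $S_k\ge1$ states at the $k$th hidden node, where $T_1=S_1+1$ and $T_k=S_k$ for $k\ge2$. Its weights are positive. Its joint hidden states $\sigma$ have mean vectors $\theta^*_\sigma\in(0,1)^N$, and the functions $\partial_Af(\cdot|\theta^*_\sigma)$, for all $\sigma$ and $|A|\le3$, are linearly independent.

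Thus the model has one redundant state, or one redundant binary node if $S_1=1$.

The independence condition always holds if $\prod_kS_k=1$. It also holds if $N\ge4\prod_kS_k-1$ and the $\theta_\sigma^*$ differ from one another in every coordinate. To see this, take a nontrivial linear relation, a state $\sigma$ that occurs in it, and a maximal set $A$ that occurs with $\sigma$. Choose sets $J_{\sigma'}$ of size four, disjoint from each other and from $A$. Summing the relation against $\prod_{j\in A}(x_j-\theta^*_{\sigma,j})\prod_{\sigma'\ne\sigma}\prod_{j\in J_{\sigma'}}(x_j-\theta^*_{\sigma',j})$ leaves exactly one nonzero term, which is a contradiction.

Put

$$\bar\nu=\frac12\Big\{N\prod_kS_k+\sum_k(S_k-1)\Big\}+\phi_0,\qquad \kappa=\frac12\Big\{N\prod_{k\ge2}S_k+1\Big\}-\phi_0 .$$

Theorem 2 of Watanabe et al. (2009) gives

$$\min_\beta\Phi(\beta)\le\bar\nu\log n+C.\tag{8}$$

The condition $\kappa>0$ is exactly the range in which their bound strictly favors pruning the redundant state.

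**Theorem 3 (Traps)** *Assume (A3), $\xi_0>1/2$ and $\kappa>0$. There are nonempty open sets $O\subset\Omega$ and $Z\subset\mathcal H$ and a constant $C$, all independent of $n$, such that the following holds for all large $n$ whenever $\zeta\in Z$.*

*(i) In every run started from $O$, at every iteration, each state of the first hidden node has expected count at least $\sqrt n$, and*

$$\Phi\ge(\bar\nu+\kappa/2)\log n-C.$$

*The limit points of the run are accurate.*

*(ii) The function $\Phi$ has an accurate local minimum of level exactly $\bar\nu+\kappa/2$.*

*In particular, suppose that $\omega^0$ is drawn independently of the data from a fixed positive density, such as the prior. Then the probability that the run behaves as in (i) is bounded away from zero as $n\to\infty$.*

## 6 Proofs of the theorems

The letters $c$ and $C$ denote positive constants that may change from line to line.

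### 6.1 Basic estimates

For $t>0$, the function $\log t-\Psi(t)$ is decreasing and lies in $(0,1/t)$, and $e^{\Psi(t)}>t-1/2$. For $\beta\ge\alpha$ it follows that $\max\{e^{-1/\alpha_e},1-1/(2\beta_e)\}\le\tilde\omega_e/\bar\omega_e\le1$. Hence

$$c\,\bar p(y)\le\tilde p(y)\le\bar p(y),\qquad \bar p(y)-\tilde p(y)\le\bar p(y)\sum_{e\in y}\frac1{2\beta_e}.\tag{9}$$

As in Watanabe et al. (2009), Stirling's formula gives, uniformly in $\beta\ge\alpha$,

$$\mathrm{KL}(r_\beta\|\varphi)=\sum_\rho(\alpha_\rho-\tfrac12)\log\beta_\rho-\sum_e(\alpha_e-\tfrac12)\log\beta_e+O(1).\tag{10}$$

Indeed, the left side is $\sum_ek_{\alpha_e}(\beta_e)-\sum_\rho k_{\alpha_\rho}(\beta_\rho)$, where

$$k_a(t)=(t-a)\Psi(t)-\log\frac{\Gamma(t)}{\Gamma(a)}=t+(\tfrac12-a)\log t+O(1)\qquad(t\ge a).$$

We regard the following as functions of $\bar\omega$:

$$h=\sqrt n\,(\bar p/p_0-1),\qquad U=n\,\mathrm{KL}(q\|\bar p),\qquad \bar n_e=n\sum_{y\ni e}q(x)\frac{\bar p(y)}{\bar p(x)}.$$

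Then

$$\Phi=\mathrm{KL}(r_\beta\|\varphi)+D+U-n\,\mathrm{KL}(q\|p_0).\tag{11}$$

For a tangent vector $v$, direct differentiation gives

$$\partial_vU=-\sum_e\bar n_e\frac{v_e}{\bar\omega_e}=\Big\langle\frac{p_0}{\bar p}(h-\zeta),\,\partial_vh\Big\rangle.\tag{12}$$

Consequently

$$P(v):=\sum_e\beta_e^+\frac{v_e}{\bar\omega_e}=-\partial_vU+\sum_e(\alpha_e+n_e-\bar n_e)\frac{v_e}{\bar\omega_e}.\tag{13}$$

At a fixed point, $P(v)=\sum_\rho\beta_\rho v_\rho=0$.

**Lemma 1** *Suppose that $\beta\ge\alpha$, that $\bar p(x)\ge p_0(x)/2$ for all $x$, and that $n\bar p(e)\le C\beta_e$ for all $e$. Then $\chi(x):=n\log\{\bar p(x)/\tilde p(x)\}$, $D$ and $n_e-\bar n_e$ are bounded. The condition $n\bar p(e)\le C\beta_e$ holds at every fixed point when $q\ge p_0/2$.*

*Proof* We have $\bar p(y)\le\bar p(e)$ for $e\in y$. So (9) gives $\bar p(y)-\tilde p(y)=O(1/n)$, and it also bounds $\tilde p(x)$ from below. This proves the first assertion. At a fixed point, $\tilde p(x)\le1$ and (9) give $\beta_e\ge n_e\ge n\min_xq(x)\sum_{y\ni e}\tilde p(y)\ge cn\bar p(e)$. □

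### 6.2 Proof of Theorem 1

The next lemma says that the error of the model can be reduced radially by a bounded *relative* change of the parameters, even near singularities and the boundary. It is a variant of the inequality of Bochnak and Łojasiewicz (1971), proved by the usual curve selection argument.

**Lemma 2** *Put $u(\omega)=p(\cdot|\omega)/p_0-1$. There is $t>0$ such that every interior $\omega$ with $\|u(\omega)\|\le t$ admits a tangent vector $v$ with*

$$|v_e|\le\omega_e/t\ \text{ for all } e,\qquad \|\partial_vu-u\|\le\|u\|/2.$$

*Proof* Otherwise there is a counterexample for each $t>0$. The counterexamples form a semialgebraic family, so we can choose one, $\omega(t)$, semialgebraically in $t$. We have $u(\omega(t))\ne0$, since otherwise $v=0$ would do.

As $t\to0$ there are Puiseux expansions

$$u(\omega(t))=t^a(u_0+o(1)),\qquad \omega_e(t)=t^{a_e}(c_e+o(1)),$$

with $u_0\neq0$, $a>0$ and $c_e>0$. They may be differentiated termwise. The vector $v=t\omega'(t)/a$ satisfies $v_e/\omega_e\to a_e/a$ and $\partial_vu=u+o(\|u\|)$. For small $t$ it has the required properties, which is a contradiction. □

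Choose $c_0\le t$ so small that $\|u\|\le c_0$ implies $|p_0/\bar p-1|\le1/6$ everywhere.

Consider a fixed point in case (i), and suppose first that $q\ge p_0/2$. Take $v$ from Lemma 2 at $\bar\omega$. Since $P(v)=0$, Lemma 1 and (13) give $\partial_vU\le C$. On the other hand, $\|\partial_vh-h\|\le\|h\|/2$, so (12) gives

$$\partial_vU\ge\tfrac14\|h\|^2-2\|\zeta\|\,\|h\|.$$

Therefore

$$\|h\|^2\le C(1+\|\zeta\|^2).\tag{14}$$

If $q\ge p_0/2$ fails, then $\|\zeta\|^2\ge cn$, and (14) follows from $\|h\|^2\le c_0^2n$. Bounding the Kullback information by the chi-square divergence gives $nG\le2\|h\|^2$, which proves (i).

In case (ii), $\|h\|^2>c_0^2n$. Pinsker's inequality gives $nG\ge c\|h\|^2$ and $U\ge c\|h-\zeta\|^2$. By (11), $\Phi\ge U-\|\zeta\|^2$, which proves (ii). □

### 6.3 Proof of Theorem 2 and its corollaries

We use two published results.

* There is a polynomially bounded o-minimal structure $\mathbb R_{\mathcal G}$ that defines the restricted analytic functions and the Stirling remainder $\log\Gamma(t)-(t-\frac12)\log t+t$ on $(1,\infty)$. Its expansion $\mathbb R_{\mathcal G,\exp}$ by the exponential function is o-minimal and defines $\Gamma$ on $(0,\infty)$ (van den Dries and Speissegger 2000).
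* In a polynomially bounded o-minimal structure, every eventually positive definable function of $n$ is asymptotic to $cn^t$ for some real $t$ (Miller 1994).

We also use the standard properties of o-minimal structures: monotonicity, definable choice, $C^1$ cell decomposition, uniform bounds for the number of components in a definable family, and the fact that the frontier of a set has smaller dimension than the set (van den Dries 1998). Following a definable curve of critical points is a familiar device in Sard-type theorems (Yomdin 1983; Kurdyka 1998).

The sample enters (3) and (4) only through $n$ and $q=p_0(1+\zeta/\sqrt n)$. We now let $n$ and $\zeta$ be real variables. Nothing proved above requires them to come from a sample. Define

$$\mathcal A(n,R)=\{(\zeta,\beta):\ \|\zeta\|\le R,\ q\ge p_0/2,\ \beta\text{ is an accurate fixed point}\}.$$

Let $V(n,R)$ be the set of values of $\Phi$ on $\mathcal A(n,R)$.

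On $[\min_e\alpha_e,\infty)$ the function $\Psi(t)-\log t$ is bounded. It is definable in $\mathbb R_{\mathcal G}$, as one sees by differentiating the Stirling remainder. Hence so are $e^{\Psi(t)}=t\exp\{\Psi(t)-\log t\}$ and the family $\mathcal A$. The functions $\Phi,G,\hat G,D$ are definable in $\mathbb R_{\mathcal G,\exp}$.

Put $\ell=\log(p_0/\tilde p)=-\log(1+h/\sqrt n)+\chi/n$. Then

$$\Phi=\mathrm{KL}(r_\beta\|\varphi)+n\langle1,\ell\rangle+\sqrt n\langle\zeta,\ell\rangle,\tag{15}$$

where $\ell$ depends on $\beta$ only. Fix $R$ and allow constants to depend on it. By (14) and Lemma 1, on $\mathcal A(n,R)$ we have

$$\sqrt n\,\ell=O(1),\qquad n\langle1,\ell\rangle=nG+\langle1,\chi\rangle=O(1).\tag{16}$$

**Step 1: $V(n,R)$ has bounded length.** For $t\in V(n,R)$, choose $(\zeta,\beta)\in\mathcal A(n,R)$ with $\Phi=t$, definably in $(n,t)$. By cell decomposition, $V(n,R)$ splits into points and open intervals, whose number is bounded in $n$. We can arrange that on each interval the choice is $C^1$ in $t$ and each coordinate of $\zeta$ is monotone.

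Since $\beta$ is a critical point, differentiating $\Phi=t$ gives

$$1=\langle d\zeta/dt,\sqrt n\,\ell\rangle\le C\sum_x|d\zeta(x)/dt|.$$

The coordinates of $\zeta$ are bounded and monotone, so integration shows that each interval has length at most $C$.

**Step 2: the levels.** Decompose $\{(n,\zeta,\beta):(\zeta,\beta)\in\mathcal A(n,R)\}$ into finitely many cells of $\mathbb R_{\mathcal G}$. Discard those on which $n$ is bounded. The fiber of a cell over $n$ is connected, so by Step 1 the oscillation of $\Phi$ on it is at most $C$.

In each remaining cell choose an $\mathbb R_{\mathcal G}$-definable section $n\mapsto(\zeta(n),\beta(n))$. Then $\beta_e(n)\sim c_en^{t_e}$ for some $t_e\in[0,1]$. By (10), (15) and (16), $\Phi=\nu\log n+O(1)$ along the section, where

$$\nu=\sum_\rho(\alpha_\rho-\tfrac12)\max_{e\in\rho}t_e-\sum_e(\alpha_e-\tfrac12)t_e.\tag{17}$$

Thus there is a finite set $\Lambda_R$ such that $V(n,R)$ and $\Lambda_R\log n$ are within bounded Hausdorff distance for large $n$.

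The number of components of $V(n,R)$ is bounded uniformly in both $n$ and $R$. For large $n$, distinct elements of $\Lambda_R$ require distinct components. Hence $|\Lambda_R|$ is bounded in $R$. Since $\Lambda_R$ increases with $R$, it equals a fixed finite set $\Lambda$ for all large $R$. This proves (6).

**Step 3: the lowest level.** At $\beta=\alpha+n\omega^*$ we have $\tilde\omega_e\ge(1-C/n)\omega_e^*$. So (3) and (10) give $\min\Phi\le C\log n$. By Theorem 1(ii), the global minimizers are accurate for $\|\zeta\|\le R$ and large $n$.

Use the minimizer for one value of $\zeta$ as a trial point for another. By (15) and (16), $\min\Phi$ varies by $O(1)$ over $\|\zeta\|\le R$. Hence $\min\Phi=\inf V(n,R)+O(1)$. Enlarging $R$ until $\Lambda_R=\Lambda$ shows that its level is $\nu_1$.

**Step 4: the identity.** Put $\Theta=n(G+\hat G)/2+D$. By (6), it suffices to show that $\Theta-\Phi/\log n\to0$ uniformly on $\mathcal A(n,R)$.

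If this fails, o-minimality and definable choice give an $\epsilon>0$ and a definable path $(\zeta(n),\beta(n))\in\mathcal A(n,R)$ with $|\Theta-\Phi/\log n|\ge\epsilon$ for all large $n$. The path is eventually $C^1$. Differentiating (15) along it, and using that $\beta(n)$ is critical, we obtain

$$n\frac{d\Phi}{dn}=n\langle1,\ell\rangle+\frac{\sqrt n}2\langle\zeta,\ell\rangle+\Big\langle n\frac{d\zeta}{dn},\sqrt n\,\ell\Big\rangle .$$

The sum of the first two terms is the average of $n\sum_xp_0\ell=nG+\langle1,\chi\rangle$ and $n\sum_xq\ell=n\hat G+D$. Since $\langle1,\chi\rangle=D+O(n^{-1/2})$, this sum is $\Theta+o(1)$.

Each coordinate of $n\,d\zeta/dn$ has a limit in $[-\infty,\infty]$ by monotonicity. The limit is zero, because $\zeta$ is bounded. By (16), $n\,d\Phi/dn=\Theta+o(1)$.

This function is bounded and definable, so it converges. By l'Hôpital's rule, $\Phi/\log n$ has the same limit. This contradicts the choice of the path and proves (7). □

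*Proof of Corollary 1* By (6) and (7), $nG=2\Phi/\log n-2D-n\hat G+o_p(1)$. The right side equals $W+(1-2/\log n)S(X^n)+o_p(1)$, and the term with $S(X^n)$ cancels in a difference. □

*Proof of Corollary 2* The selected value of $nG$ is a definable function $Y(n,\zeta)$. Put $Y=0$ where $q$ is not a probability distribution. By Theorem 1, $0\le Y\le C(1+\|\zeta\|^2)$. By monotonicity, $Y(n,\zeta)$ has a limit $Y_\infty(\zeta)$ for each $\zeta$.

For rational $t$, let $B_n$ be the boundary of $\{\zeta:Y(n,\zeta)\le t\}$. The set $\{(1/n,\zeta):\zeta\in B_n\}$ has dimension at most $\dim\mathcal H$, so its frontier has dimension less than $\dim\mathcal H$. Thus almost every $\zeta$ is the center of a ball that misses $B_n$ for all large $n$.

Using all rational $t$, we conclude that for almost every $\zeta$, $\zeta_n\to\zeta$ implies $Y(n,\zeta_n)\to Y_\infty(\zeta)$. The extended continuous mapping theorem gives convergence in law. The bound on $Y$ gives uniform integrability. □

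### 6.4 Proof of Theorem 3

The idea is that the redundant state fits a sampling fluctuation. Lowering its weight releases free energy, so the monotonicity (5) does not prevent the fit from being lost. We subtract this released energy from $\Phi$ and show that the remainder stays bounded. This needs a lower bound for the decrease in one iteration.

**Lemma 3** *Put $\Delta=\sum_e\beta_e^+\log(\bar\omega_e^+/\bar\omega_e)$ and $|v|_*^2=\sum_en\bar p(e)(v_e/\bar\omega_e)^2$. Then $\Delta\ge0$ and $\Phi(\beta^+)\le\Phi(\beta)-\Delta$. If $1/2\le\beta_e^+/(n\bar p(e))\le2$ for all $e$, then for every tangent vector $v$,*

$$|\bar\omega^+-\bar\omega|_*^2\le C\Delta,\qquad P(v)^2\le C\Delta\,|v|_*^2.\tag{18}$$

*Proof* The quantities $\mathrm{KL}(r_\beta\|r_{\beta^+})$ and $\Delta$ are the Bregman divergences, based at $\beta$, of

$$\sum_e\log\Gamma(\beta_e)-\sum_\rho\log\Gamma(\beta_\rho)\qquad\text{and}\qquad\sum_e\beta_e\log\beta_e-\sum_\rho\beta_\rho\log\beta_\rho .$$

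On a row, the Hessian form of the difference of these functions is $\sum_eg(\beta_e)t_e^2-g(\beta_\rho)t_\rho^2$, where $g(b)=\Psi'(b)-1/b>0$. The function

$$b\Psi'(b)=\int_0^\infty e^{-s}\frac{s/b}{1-e^{-s/b}}\,ds$$

is decreasing, so $g(\beta_e)\ge g(\beta_\rho)/\bar\omega_e$. By the Cauchy–Schwarz inequality the form is nonnegative. Hence $\mathrm{KL}(r_\beta\|r_{\beta^+})\ge\Delta$, and (5) applies.

The quantity $\Delta$ is the sum of the Kullback informations between corresponding rows, weighted by $\beta_\rho^+$. Under the additional hypothesis, $\bar\omega^+_e/\bar\omega_e\in[1/4,4]$, so each of them is comparable to the chi-square divergence. This gives the first inequality in (18). The second follows by applying Cauchy–Schwarz to $P(v)=\sum_\rho\beta_\rho^+\sum_{e\in\rho}(\bar\omega_e^+-\bar\omega_e)v_e/\bar\omega_e$. □

Below we choose, in this order, a small $\varepsilon$, a large $L$, a large $R$ and a large $n$. Unless otherwise stated, constants do not depend on $L$, $R$ or $n$. In terms written $O(\varepsilon\,\cdot)$ they do not depend on $\varepsilon$ either.

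**Step 1: coordinates.** Merge the last two states of the first hidden node, and let $1-\tau$ and $\tau$ be their shares of the merged weight. Each true state $\sigma$ with $\sigma_1=S_1$ corresponds to two states of the model. Write their mean vectors as

$$\theta_\sigma-\tau\delta_\sigma\qquad\text{and}\qquad\theta_\sigma+(1-\tau)\delta_\sigma .$$

From now on $\sigma$ ranges over these states. Let $w$ be the parameter of the merged network, which has the true size. Write $w^*$ for its true value, $p_*(x|w)$ for its distribution and $\pi_\sigma$ for the weight of $\sigma$. We use $(w,\tau,\delta)$ as coordinates of $\bar\omega$.

Put

$$\mu_l=(1-\tau)(-\tau)^l+\tau(1-\tau)^l,\qquad m=n\mu_2=n\tau(1-\tau),\qquad g_{\sigma,A}=\sqrt n\,\mu_{|A|}\prod_{j\in A}\delta_{\sigma,j}.$$

Note that $\mu_1=0$, $|\mu_l|\le\mu_2$ for $l\ge2$, and $|\delta_{\sigma,j}|\le1$. Since $f$ is affine in each $b_j$, we have exactly

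$$\bar p(x)=p_*(x|w)+\frac1{\sqrt n}\sum_\sigma\pi_\sigma\sum_{|A|\ge2}g_{\sigma,A}\,\partial_Af(x|\theta_\sigma).\tag{19}$$

Define

$$s=\sum_\sigma\pi_\sigma^*\,\partial_{\{1,2\}}f(\cdot|\theta_\sigma^*)/p_0\in\mathcal H,\qquad Z=\{\zeta:\|\zeta-Rs\|<1\},$$

and assume $\zeta\in Z$. Let $\eta$ be the vector consisting of

* $\sqrt n(w-w^*)$,
* the numbers $g_{\sigma,12}-R$,
* the numbers $g_{\sigma,A}$, where $A$ is any other pair or a triple $\{1,2,k\}$.

**Step 2: the energy.** Let $\mathcal R$ be the set of $\beta\ge\alpha$ such that, for all $\sigma$, $x$, $e$ and $k\ge3$,

$$|w-w^*|\le\varepsilon,\qquad|\delta_{\sigma,k}|\le\varepsilon,\qquad\Big|\frac{\bar p(x)}{p_0(x)}-1\Big|\le\varepsilon,\qquad\Big|\frac{n\bar p(e)}{\beta_e}-1\Big|\le\varepsilon.\tag{20}$$

Lemma 1 applies on $\mathcal R$. A set $A$ in (19) that is not represented in $\eta$ has at least three elements, two of which are at least 3. Comparing with a pair in $A$ that contains one of these two but not the other gives $|g_{\sigma,A}|\le\varepsilon|\eta|$.

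Expanding (19) at $w^*$, and using $R/\sqrt n\le\varepsilon$, we get

$$h-Rs=\mathcal L\eta+O(\varepsilon|\eta|).\tag{21}$$

Here $\mathcal L$ is the fixed linear map formed from the derivative of $p_*/p_0$ at $w^*$ and the functions $\pi^*_\sigma\partial_Af(\cdot|\theta^*_\sigma)/p_0$. It is injective by (A3). Since $U\asymp\|h-\zeta\|^2$, for small $\varepsilon$ we obtain

$$1+U\asymp1+|\eta|^2.\tag{22}$$

Let $b_{\min}$ be the smallest $\bar\omega_e$ among the entries of the observation nodes. Put $B=-(\xi_0-\frac12)\sum\log\bar\omega_e$, with the sum over these entries. Then $B\asymp\log(1/b_{\min})$. Substituting $\beta_e\asymp n\bar p(e)$ in (10) gives

$$\mathrm{KL}(r_\beta\|\varphi)=(\bar\nu+\kappa)\log n+\kappa\log\mu_2+B+O(1).\tag{23}$$

By (11), on $\mathcal R$,

$$E:=\Phi+n\,\mathrm{KL}(q\|p_0)-\bar\nu\log n-\kappa\log m=U+B+O(1).\tag{24}$$

Finally, Lemma 1 and $q/\bar p=1+O(\sqrt{U/n})$ give

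$$\beta_e^+=n\bar p(e)\{1+O(\sqrt{U/n})\}+O(1).\tag{25}$$

If the total relative error in (25) is at most a small number $\vartheta$ for all $e$, then $\bar\omega_e^+/\bar\omega_e$ and $n\bar p^+(e)/\beta_e^+$ are both $1+O(\vartheta)$.

**Step 3: two test directions.** For each $\sigma$, write $\{1,2\}=\{i,j\}$ with $|\delta_{\sigma,i}|\ge|\delta_{\sigma,j}|$. Let $\partial_{\sigma,k}=\partial/\partial\delta_{\sigma,k}$. Suppose that $\beta\in\mathcal R$ and

$$\delta_{\sigma,i}\ne0,\qquad|\delta_{\sigma,k}|\le\varepsilon|\delta_{\sigma,i}|\quad(k\ge3).\tag{26}$$

The first direction is

$$v=(w-w^*)\cdot\partial_w+\sum_\sigma\Big\{\sum_{k\ge3}\delta_{\sigma,k}\partial_{\sigma,k}+\frac{g_{\sigma,12}-R}{\sqrt n\,\mu_2\,\delta_{\sigma,i}}\,\partial_{\sigma,j}\Big\}.$$

Its middle term multiplies $g_{\sigma,A}$ by $|A\setminus\{1,2\}|$. Whenever this factor exceeds one, $|g_{\sigma,A}|\le\varepsilon|\eta|$ by (26). Its last term changes $g_{\sigma,12}$ at the rate $g_{\sigma,12}-R$. By (26) again, it changes every other $g_{\sigma,A}$ at a rate of at most $\varepsilon|\eta|$. Thus $\partial_vh=\mathcal L\eta+O(\varepsilon|\eta|)$. By (12), (21) and (22),

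$$\partial_vU\ge cU-C.\tag{27}$$

The second direction uses the repulsion from the boundary. Let $e$ be an entry of an observation node. In a bipartite network, $\sum_{y\ni e,e'}\bar p(y)\le\bar\omega_e\bar p(e')$ for every $e'\ne e$. So (9) gives

$$n_e-\bar n_e\ge-\frac12\,\max_x\frac{q(x)}{\bar p(x)}\;\max_{e'}\frac{n\bar p(e')}{\beta_{e'}}\;(1+C\bar\omega_e).$$

Since $\xi_0>1/2$, there is $b_0>0$ such that, for small $\varepsilon$, $\xi_0+n_e-\bar n_e\ge c$ whenever $\bar\omega_e\le b_0$. We also take $4b_0$ below all the true conditional probabilities, and $\varepsilon<b_0$.

The vector $-\delta_{\sigma,i}\partial_{\sigma,i}$ affects four entries. It moves each toward its merged value, $\theta_{\sigma,i}$ or $1-\theta_{\sigma,i}$, at a speed equal to its distance from that value. In particular, any of them that is at most $b_0$ increases at speed at least $b_0$. Suppose that $b_{\min}\le b_0$ is attained at one of the four. Then

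$$\text{the last sum in (13), for the vector }-\delta_{\sigma,i}\partial_{\sigma,i},\text{ is at least }c/b_{\min}-C.\tag{28}$$

**Step 4: an invariant set.** Put $m_0=2R\sqrt n/\varepsilon^2$ and

$$E^*=\Phi+n\,\mathrm{KL}(q\|p_0)-\bar\nu\log n-\kappa\log\max\{m,m_0\},$$

$$\mathcal T=\{\beta\in\mathcal R:\ m\ge\sqrt n,\ E^*\le L\}.$$

We claim that $\beta\in\mathcal T$ implies $\beta^+\in\mathcal T$.

On $\mathcal T$, (24) gives $U+B\le L+\kappa\log R+C$. Given $L$, (22) lets us choose $R$ so large that $|\eta|\le\varepsilon R/4$. Then $R/2\le g_{\sigma,12}\le2R$, and

$$m=\frac{\sqrt n\,g_{\sigma,12}}{\delta_{\sigma,1}\delta_{\sigma,2}}\ge\frac{R\sqrt n}2,\qquad\frac{|\delta_{\sigma,k}|}{|\delta_{\sigma,i}|}=\frac{|g_{\sigma,jk}|}{g_{\sigma,12}}\le\frac\varepsilon2\quad(k\ge3).\tag{29}$$

For fixed $L$ and $R$, both $w-w^*$ and $\bar p-p_0$ tend to zero, and $b_{\min}$ is bounded below. Hence every $n\bar p(e)$ tends to infinity, and the relative error in (25) tends to zero. It follows that $\beta^+$ satisfies (20) and $m^+\ge\sqrt n$, with strict inequalities. Also, (18) applies.

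It remains to prove $E^*(\beta^+)\le L$. If $m\le m_0$, this follows from $\Phi(\beta^+)\le\Phi(\beta)$.

Let $m>m_0$, so that $E^*=E$. The two weights that determine $\tau$ have $n\bar p(e)\ge cm$. So (18) gives $|\log(m^+/m)|\le C\sqrt{\Delta/m}$, and hence

$$E^*(\beta^+)-E^*(\beta)\le-\Delta+C_1\sqrt{\Delta/m}$$

for a constant $C_1$. The right side is at most $C_1^2/(4m)\le1$, and it is nonpositive when $m\Delta\ge C_1^2$. It therefore suffices to show, for large $L$, that

$$m>m_0\ \text{ and }\ L-1\le E\le L\quad\Longrightarrow\quad m\Delta\ge C_1^2.\tag{30}$$

Here $\delta_{\sigma,j}^2\le\delta_{\sigma,1}\delta_{\sigma,2}\le2R\sqrt n/m\le\varepsilon^2$. So the only observation entries that can be below $b_0$ are those affected by some $\delta_{\sigma,i}$. Moving any other coordinate of $\delta_\sigma$ at speed at most one contributes at most

$$Cn\{(1-\tau)\tau^2+\tau(1-\tau)^2\}=Cm$$

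to $|\cdot|_*^2$. Moving $\delta_{\sigma,i}$ at such a speed contributes at most $Cm/b_{\min}$. By (24), one of two cases occurs.

*Case $U\ge L/3$.* We use $v$, which is allowed by (29). Its $\delta$-components are at most one in absolute value, and it does not move $\delta_{\sigma,i}$. For fixed $L$ and $R$, its $w$-component changes each entry at the relative speed $O(n^{-1/2})$. Hence, for large $n$, $|v_e/\bar\omega_e|\le C$ and $|v|_*^2\le Cm$. By (13) and (27), $|P(v)|\ge cL$. By (18), $m\Delta\ge cL^2$.

*Case $B\ge L/3$.* Then $b_{\min}\le e^{-cL}$. For a $\sigma$ at which $b_{\min}$ is attained, take

$$v'=-\delta_{\sigma,i}\partial_{\sigma,i}+\delta_{\sigma,j}\partial_{\sigma,j}.$$

This vector preserves $g_{\sigma,12}$. Thus $\partial_{v'}h=O(|\eta|)$ and $|\partial_{v'}U|\le CL$. By (13) and (28), $P(v')\ge c/b_{\min}-CL\ge c/(2b_{\min})$. Since $|v'|_*^2\le Cm/b_{\min}$, (18) gives $m\Delta\ge c/b_{\min}\ge ce^{cL}$.

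In both cases (30) holds for large $L$. So $\mathcal T$ is invariant.

**Step 5: the run enters $\mathcal T$.** Let $\omega^\circ$ have the coordinates $w=w^*$, $\tau=1/2$, $\delta_{\sigma,1}=\varepsilon$, and $\delta_{\sigma,k}=0$ for $k\ge2$. By (19), $p(\cdot|\omega^\circ)=p_0$.

Take a small closed ball $\mathcal V$ about $\omega^\circ$ on which $i=1$, and on which (26) and the first three conditions in (20) hold. On $\mathcal V$ we have $U/n\le C|\bar\omega-\omega^\circ|^2+o(1)$. If $\mathcal V$ is small enough, (25) shows that a step from $\beta\in\mathcal R$ with $\bar\omega\in\mathcal V$ preserves the last condition in (20), and that (18) applies.

Estimate (25) also holds for the initial step from $\omega^0$. So the first iterate lies in $\mathcal R$, and its $\bar\omega$ is within $C|\omega^0-\omega^\circ|+o(1)$ of $\omega^\circ$, when $\omega^0$ is close to $\omega^\circ$.

On $\mathcal V$, all entries and all $\mu_2\delta_{\sigma,1}$ are bounded below. Hence $|v_e/\bar\omega_e|\le C|\eta|/\sqrt n\le C$ and $|v|_*^2\le C(1+U)$. The function $E^\circ=E+\kappa\log\mu_2$ differs from $\Phi$ by a quantity independent of $\beta$, and here $E^\circ=U+O(1)$. By (13), (18) and (27), there is a constant $C_2$ such that $\Delta\ge cE^\circ$ whenever $E^\circ\ge C_2$.

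Thus $E^\circ$ decreases geometrically as long as the run stays in $\mathcal V$ and $E^\circ\ge C_2$. By (25), each such step moves $\bar\omega$ by at most $C\sqrt{E^\circ/n}$. These lengths sum to at most $C|\omega^0-\omega^\circ|+o(1)$.

Let $O$ be a sufficiently small open ball about $\omega^\circ$. A run started from $O$ then stays in $\mathcal V$ until $E^\circ<C_2$. At that time $m\asymp n$ and $E^*\le C$. Taking $L\ge C$, the run has entered $\mathcal T$.

**Step 6: conclusion.** Throughout the run, $\beta\in\mathcal R$ and $m\ge R\sqrt n/2$. Each state of the first hidden node has expected count at least $cm$, which exceeds $\sqrt n$ for large $R$. By (24), $\Phi\ge(\bar\nu+\kappa/2)\log n-C$, where $C$ now depends on $R$. On $\mathcal T$ we have $\bar p\to p_0$, so the limit points are accurate. This proves (i).

For (ii), consider the parameter $\omega$ with $w=w^*$, $m=m_0$, $\delta_{\sigma,1}=\delta_{\sigma,2}=\varepsilon/\sqrt2$ and all other $\delta_{\sigma,k}=0$. Put $\beta_e=np(e|\omega)$. Then $\eta=0$ and $E^*\le C\le L$, so $\beta\in\mathcal T$. Its free energy is $(\bar\nu+\kappa/2)\log n$ up to a term bounded in $n$.

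Let $\beta^\dagger$ minimize $\Phi$ on the compact set $\mathcal T$. By invariance and (5), it is a fixed point. By (24), (29) and the trial point above, its level is $\bar\nu+\kappa/2$. By Step 4, it satisfies all the inequalities defining $\mathcal T$ strictly, except possibly $E^*\le L$.

Suppose that some $\beta$ sufficiently close to $\beta^\dagger$ had $\Phi(\beta)<\Phi(\beta^\dagger)$. If $m(\beta^\dagger)\le m_0$, then $E^*(\beta)<E^*(\beta^\dagger)\le L$. If $m(\beta^\dagger)>m_0$, then $\Delta=0$ at $\beta^\dagger$ and (30) give $E^*(\beta^\dagger)<L-1$, so $E^*(\beta)<L$ by continuity. In both cases $\beta\in\mathcal T$, which is a contradiction. So $\beta^\dagger$ is a local minimum.

The last assertion of the theorem holds because $Z$ has positive Gaussian measure. □

## 7 Example

For the smallest redundant network, all levels can be determined.

**Theorem 4** *Let the model (2) have a single binary hidden node and $N\ge2$. Suppose that the observation nodes are independent under $p_0$. If $\xi_0>1/2$ and $\phi_0<(N+1)/2$, then*

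$$\Lambda=\Big\{\frac N2+\phi_0,\quad\frac{3N+1}4+\frac{\phi_0}2,\quad N+\frac12\Big\}.$$

*Proof* The three numbers are $\bar\nu$, $\bar\nu+\kappa/2$ and $\bar\nu+\kappa$. Take a sequence of accurate fixed points of a common level, with $n\to\infty$ and $\zeta$ bounded. We use the coordinates of Sect. 6.4, where now $w=\theta$, and label the states so that $\tau\le1/2$.

The $\theta_j$ are the means under $\bar p$, and the $g_A/\sqrt n$ are the mixed central moments. By (14), $\sqrt n(\theta-\theta^*)$ and all $g_A$ are bounded. Passing to a subsequence, we may assume that $\delta$, $m$ and $m/\sqrt n$ have limits, possibly infinite.

If $m$ is bounded, the counts of the second state are bounded and those of the first are of order $n$. By (10), the level is $\bar\nu$.

Let $m\to\infty$. Then (4) gives $n\bar p(e)/\beta_e\to1$ for all $e$. The derivations of (23) and (28) do not use the smallness of the $\delta_k$, so they apply here, to any observation node $i$. The vector $-\delta_i\,\partial/\partial\delta_i$ changes $U$ at a bounded rate, and $P=0$. By (28), $b_{\min}$ is bounded below. Hence all $\beta_e\to\infty$, and

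$$\Phi=\bar\nu\log n+\kappa\log m+O(1).$$

Since $e^{\Psi(t)}=t-\frac12+o(1)$, every row satisfies

$$\sum_{e\in\rho}\tilde\omega_e=1-\frac{1+o(1)}{2\beta_\rho}.\tag{31}$$

There are three cases.

*Case $m/\sqrt n\to0$.* Let $n_2$ be the expected count of the second state. Using $q/\tilde p=1+O(n^{-1/2})$ and (31) in (4), we obtain

$$n_2=\{1+O(n^{-1/2})\}\,\{n_2+\phi_0-\tfrac12+o(1)\}\Big\{1-\frac{1+o(1)}{2n_2}\Big\}^N=n_2-\kappa+o(1).$$

This is impossible.

*Case $m\asymp\sqrt n$.* The level is $\bar\nu+\kappa/2$.

*Case $m/\sqrt n\to\infty$.* Then $\delta_j\delta_k\to0$ for $j\ne k$, so at most one coordinate of $\delta$ has a nonzero limit. Take

$$v=(\theta-\theta^*)\cdot\partial_\theta+\frac12\sum_k\delta_k\frac{\partial}{\partial\delta_k}\qquad\text{or}\qquad v=(\theta-\theta^*)\cdot\partial_\theta+\sum_{k\ne i}\delta_k\frac{\partial}{\partial\delta_k},$$

according as $\delta\to0$ or $\delta_i$ has a nonzero limit. In the first situation $g_A\to0$ unless $A$ is a pair. In the second, $g_A\to0$ unless $A$ is a pair containing $i$. In both, $\partial_vh=h+o(1)$ and $v_e/\bar\omega_e\to0$. Since $P(v)=0$, (12) and (13) give

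$$n(G+\hat G)=\langle h-\zeta,h\rangle+o(1)\to0.$$

Moreover $D=n\{1-\sum_x\tilde p(x)\}+o(1)$. By (31), each of the $2N+1$ rows contributes $1/2$ to its limit. By (7), the level is $N+1/2$.

Finally, all three levels occur. The first occurs by (8), and the second by Theorem 3(ii). The third is attained by the symmetric fixed point that assigns half of every observation to each state. □

For instance, $N=5$ and $\phi_0=\xi_0=1$ give the levels $3.5$, $4.5$ and $5.5$.

## 8 Discussion

### 8.1 Comparison to Bayes

Equation (7) is a variational counterpart of Watanabe's identity recalled in Sect. 3. The single constant $\lambda$ is replaced by the level at which the algorithm stops, and the identity holds separately at each accurate fixed point.

It also shows that the level alone does not determine the generalization error. Among accurate solutions with the same level and the same $D$, a gain in the training error is matched by an equal loss in the generalization error, up to $o_p(1/n)$. This is why the log-likelihood enters the score $W$ with the opposite sign to the one it has in the usual information criteria.

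### 8.2 Effect of hyperparameters

A small $\phi_0$ is usually recommended in order to remove redundant states. Theorem 3 holds for every $\phi_0$ in the pruning range, so no fixed choice in that range guarantees pruning by the algorithm. Counting the states whose expected count exceeds a threshold below $\sqrt n$ is therefore not a consistent way to estimate their number from a single random start.

The trapped runs still have generalization error of order $1/n$, by Theorem 1. What they get wrong is the number of active states and the free energy used for model selection.

### 8.3 Utility of the levels and future work

Theorem 2 gives a basis for the diagnostic proposed by Watanabe et al. (2009). Asymptotically, a converged run is in one of three situations:

* its free energy is within $O_p(1)$ of the global minimum;
* it exceeds the minimum by one of finitely many positive multiples of $\log n$, up to $O_p(1)$;
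* it exceeds the minimum by at least a multiple of $n$.

Theorem 3 shows that the second situation persists for arbitrarily large samples.

Several questions remain open. The proofs use discrete observations and a positive, realizable true distribution. Formula (17) gives the form of the levels, but we have listed them only in Theorem 4. Theorem 3 treats one redundant state. Its proof uses a large sampling fluctuation, so it shows that the trapping probability stays positive without giving a realistic estimate of it.

## 9 Conclusion

We have described the fixed points of the variational Bayesian algorithm for discrete Bayesian networks with hidden nodes. Each is either far from the true distribution or attains the parametric rate. The latter lie on finitely many free energy levels, which are linked to their generalization errors by an identity. In bipartite networks with a redundant state, an upper level traps the algorithm with non-vanishing probability, so the theory of the global minimum does not by itself describe what the algorithm computes.
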